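# How Much Argument Does an Exact Model Comparison Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidate membership is only partly known, the gap between two top-$K$ rankers can take many values. A recent boundary-block theorem computes its extremes by enumerating one block of the rankings at a time. We give a simpler, self-contained proof of the full theorem. One label describes every membership state, whether the cutoff falls inside a block or at its end. One sliding construction then decides which labels occur and supplies their witnesses. The original case split, second feasibility formula and separate witness construction are no longer needed. The number of count groups also drops from a factor to an additive term in the work bound. Independently, we show that exact single-query comparison takes polynomial time for arbitrary orders.

## 1 Introduction

Two rankers can be compared without knowing every candidate they were allowed to choose. It is enough to know the smallest and largest gap over all candidate lists that fit the evidence. Anonymous (2026, Theorem 2), called *the source* below, determines both numbers for a single query with exact group counts. Its insight is that the two orders split into shared blocks, and only the block holding the cutoff affects the gap.

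We ask: *what remains to be proved once this cancellation is known?* The source distinguishes cutoffs inside a block from cutoffs at its end. It derives a feasibility test for each kind, and afterwards describes how to build an attaining state. All of this concerns one quantity, the number of members ahead of the block. A single sequence of states takes that number through every value it can have.

We make two contributions. The first is a proof built on this sequence, which covers every assertion of the source's theorem and sharpens its work bound (Section 3). The blocks, the cancellation, the interval formulas and the local enumeration come from the source, and we prove everything we use about them. The second is a polynomial-time method for unrestricted orders (Section 5), on which the main proof does not depend.

## 2 The Comparison Problem

A catalog $\Omega$ of $n$ candidates is partitioned into groups $\Omega_1,\dots,\Omega_G$. Evidence consists of integer counts $c_g$, a set $M$ of mandatory candidates, and a set $A\supseteq M$ of available ones. These sets may reflect deduced facts as well as recorded ones. Candidates in $A\setminus M$ are *unknown*. A *completion* is a set $C$ of members with

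$$M\subseteq C\subseteq A,\qquad |C\cap\Omega_g|=c_g\quad\text{for every }g.$$

Models $a$ and $b$ totally order an eligible set $E\subseteq\Omega$, and candidate $i$ has a real gain $\gamma_i$. Fix an integer $K\ge1$. A completion is *admissible* if $|C\cap E|\ge K$. We assume that at least one completion is admissible; others need not be. For admissible $C$, let $Q_a(C)$ be the total gain of the first $K$ elements of $C\cap E$ in order $a$, and define $Q_b(C)$ likewise. The *contrast* is $Q_a(C)-Q_b(C)$, and its minimum and maximum are the *endpoints*. Orders are given as lists, and arithmetic has unit cost.

**Shared blocks.** Restrict both orders to $E\cap A$ and cut them wherever their prefixes are equal as sets. This gives one sequence of blocks. For a block $B$, let $P$ be the union of the earlier blocks and put $S=\Omega\setminus(P\cup B)$. Thus $S$ includes all ineligible candidates. Write $b_B=|B|$ and $u_B=|B\setminus M|$. For $T\in\{P,S\}$, set

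$$m_{Tg}=|M\cap T\cap\Omega_g|,\qquad a_{Tg}=|A\cap T\cap\Omega_g|.$$

**Local contrasts.** A *pattern* on $B$ is a set $x$ with $M\cap B\subseteq x\subseteq B$. Put $x_g=|x\cap\Omega_g|$. If the two orders list $x$ as $\alpha_1,\alpha_2,\dots$ and $\beta_1,\beta_2,\dots$, define

$$\Delta_B(x,r)=\sum_{j=1}^{r}(\gamma_{\alpha_j}-\gamma_{\beta_j}),\qquad 1\le r\le|x|. \tag{1}$$

A *triple* $(B,x,r)$ consists of a block, a pattern on it, and an integer $r$ in this range.

## 3 Exact Comparison from One Sliding Construction

**One test.** As in the source, set

$$p_g^-=\max\{m_{Pg},\,c_g-x_g-a_{Sg}\},\qquad p_g^+=\min\{a_{Pg},\,c_g-x_g-m_{Sg}\}. \tag{2}$$

Call a triple *feasible* if

$$p_g^-\le p_g^+\ \text{ for every }g,\qquad \sum_g p_g^-\le K-r\le\sum_g p_g^+. \tag{3}$$

For $r<|x|$, this is exactly the test in the source's Eqs. (3)–(4). We apply it to $r=|x|$ as well.

**Theorem 1 (Boundary-block contrast).**

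1. *The contrasts of admissible completions are exactly the values $\Delta_B(x,r)$ of feasible triples. Equivalently, they are the values of feasible triples with $r<|x|$, together with zero if some completion has exactly $K$ members ahead of the end of some block. In particular, the endpoints are the extremes of these values.*
2. *Both endpoints, and a completion attaining each, can be computed with $O(n+G)$ memory and work*
$$O\Big(n+G+\sum_B 2^{u_B}b_B\Big). \tag{4}$$
3. *Valid additional evidence never widens the interval between the endpoints.*

Bound (4) implies the source's $O(nG+\sum_B2^{u_B}(b_B+G))$. For blocks of size at most $b_{\max}$, it gives $O(G+n2^{b_{\max}})$ in place of $O(nG2^{b_{\max}})$.

**Proof.** *The label.* Say that a triple $(B,x,r)$ *labels* a completion $C$ if

$$C\cap B=x\quad\text{and}\quad|C\cap P|=K-r.$$

Since $1\le r\le|x|$, the block $B$ is the one in which the running count of members reaches $K$. Hence $C$ has a label exactly when it is admissible. Each model then selects $C\cap P$ and its own first $r$ elements of $x$, so the contrast is $\Delta_B(x,r)$. We show that the labels that occur are precisely the feasible triples.

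*The slide.* Fix $B$ and $x$. In each group $g$, line up the unknown candidates outside $B$: first the $f_g$ that lie in $P$, then the $s_g$ that lie in $S$. A completion with $C\cap B=x$ is a choice of $k_g=c_g-x_g-m_{Pg}-m_{Sg}$ entries from each line. In this notation, (2) reads

$$p_g^-=m_{Pg}+\max\{0,k_g-s_g\},\qquad p_g^+=m_{Pg}+\min\{f_g,k_g\}.$$

So $p_g^-\le p_g^+$ says $0\le k_g\le f_g+s_g$, that is, the choice can be made. When it can, taking the last $k_g$ entries gives the group its fewest members in $P$, namely $p_g^-$. Taking the first $k_g$ gives it the most, namely $p_g^+$.

Start with a window on the last $k_g$ entries of every line. Slide the windows to the front, one window and one place at a time. Every stage is a completion, and every step raises $|C\cap P|$ by zero or one. The possible values of $|C\cap P|$ are therefore exactly the integers from $\sum_g p_g^-$ to $\sum_g p_g^+$. Thus $(B,x,r)$ labels some completion if and only if (3) holds. Stopping the slide at $K-r$ produces that completion in $O(n+G)$ work.

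The second form of assertion 1 restates the first: $\Delta_B(x,|x|)=0$, and a completion's label has $r=|x|$ exactly when its running count equals $K$ at the end of some block.

*The cost.* One scan of the restricted order $a$ finds the blocks: cut after position $j$ when the largest $b$-position seen is $j$. Now sweep through the blocks, starting from $S=\Omega$ and $P=x=\varnothing$. Store the group counters in (2), the two sums in (3), and the number of groups with $p_g^->p_g^+$. These take $O(n+G)$ work to initialize and decide (3) in constant time.

Moving a candidate into or out of $P$, $S$ or $x$ affects only its own group, so it costs $O(1)$. Passing a block therefore costs $O(b_B)$. Each of its $2^{u_B}$ patterns also costs $O(b_B)$: load it, run through the partial sums (1), save its best feasible triples if they improve an endpoint, and unload it. Two final slides give the witnesses. This proves (4), and all arrays have length $O(n+G)$.

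Finally, new evidence only removes completions and changes no remaining contrast, which proves assertion 3. ∎

## 4 Why the Proof Needs Fewer Steps

The source's proof, the only earlier one we know, is already elementary. The simplification lies in how many separate things must be established (Table 1).

Table 1: What each proof has to establish.

| Task | Source, Appendices A.1–A.2 | Section 3 |
|---|---|---|
| Describe a state | Separate partial and complete boundaries | One label |
| Test a complete boundary | Derive a second pair of interval formulas | Not needed |
| Reach every prefix count | Fill each group's interval, then add the intervals | The slide |
| Build a witness | Allocate prefix members, then fill the suffix | The same slide, stopped early |

**Zero needs no test of its own.** Zero cannot be added unconditionally, because one model may win in every state. The source excludes $r=|x|$ from its enumeration, so it must test for those states separately. Keeping the last term of the running sum (1) lets the ordinary test find them.

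**Feasibility and attainment are one argument.** The two bounds in (2) are the prefix counts at the two ends of the slide. The stages in between prove that no value is skipped, and they are also the witnesses.

## 5 Exact Comparison for General Model Orders

Unrelated orders may form a single large block, and the source then turns to outer bounds. For one query, exactness does not require exponential work even in this case.

**Proposition 2 (Polynomial-time contrast).** *For any two orders, both endpoints and attaining completions can be found by solving $O(n^2K)$ minimum-cost flow problems, each with $G+4$ nodes and at most $n$ unit-capacity arcs.*

Fixing both models' cutoff positions makes the contrast linear in the memberships. Fixing the number of common selections as well leaves a transportation problem between the groups and four regions of the catalog. Appendix A gives the proof. This is a complexity statement; Theorem 1 remains far cheaper for small blocks.

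## 6 Related Work

The problem and the boundary-block characterization are due to Anonymous (2026). The blocks are the direct-sum components of a permutation, and the prefix-maximum test for them appears in Adin et al. (2017, Section 3.1). After mandatory members are subtracted, (2) gives the classical Fréchet bounds for a cell of a two-by-two table (see Dobra & Fienberg, 2000). Passing through all intermediate counts by single swaps is also an established idea, used by Gabow & Tarjan (1984) for matroid bases with two colors. Our slide is an explicit instance for a partition matroid and needs none of that theory.

Uncertain candidate availability has been studied in voting (Boutilier et al., 2012). Tan & Clarke (2014) maximize the effectiveness difference of two rankings over unknown relevance values. Wang et al. (2026) obtain exact reranking risk under pairwise relevance constraints, with a test based on minimum cuts. In the last two works the lists are fixed and the gains are uncertain, whereas here the gains are fixed and membership is uncertain.

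## 7 Discussion and Conclusion

The boundary-block theorem follows from labeling each state at its cutoff and sliding the remaining members from back to front. The same construction identifies every feasible contrast and attains it. Both of our results concern one query. They are consistent with the source's NP-hardness result, whose reduction uses many queries sharing one membership state.

## A General-Order Proof

We use one standard result (Tardos, 1985; Orlin, 1993). Given a minimum-cost flow problem with integer supplies, demands and finite integer capacities, one can find an integral optimum, or detect infeasibility, in a number of arithmetic operations polynomial in the numbers of nodes and arcs.

**Fixing the cutoffs.** Let $c=\sum_g c_g$. Choose a nonempty prefix $U$ of order $a$, a nonempty prefix $V$ of order $b$, and an integer $0\le j\le K$. Give the four regions

$$U\cap V,\qquad U\setminus V,\qquad V\setminus U,\qquad \Omega\setminus(U\cup V)$$

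the member quotas $j$, $K-j$, $K-j$ and $c-2K+j$, respectively. A completion meeting these quotas exactly has $K$ members in each of $U$ and $V$. It is therefore admissible, its selections are $C\cap U$ and $C\cap V$, and its contrast is

$$\sum_{i\in C}w_i,\qquad w_i=\gamma_i\big(\mathbf 1\{i\in U\}-\mathbf 1\{i\in V\}\big).$$

Conversely, every admissible completion meets the quotas of some choice: end each prefix at that model's $K$-th member and take $j=|C\cap U\cap V|$.

**The network.** Create a node for each group, with supply $c_g-|M\cap\Omega_g|$. Create a node for each region, with demand equal to its quota minus its number of mandatory candidates, and discard the choice if a demand is negative. For each unknown candidate $i$, add an arc of capacity one and cost $w_i$ from its group to its region. Parallel arcs are allowed.

Adding the candidates on used arcs to $M$ gives a bijection between integral feasible flows and completions meeting the quotas. The contrast equals the flow cost plus the constant $\sum_{i\in M}w_i$. One flow computation minimizes it, and a second with negated costs maximizes it. There are at most $n^2(K+1)$ choices of $(U,V,j)$, and taking the extremes over them proves Proposition 2. Since $K\le n$, the total work is polynomial. ∎
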